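# Exponential Lower Bounds for the Convex Hull Approach to Quick-Commerce Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Rong and Wang (2024) solve the quick-commerce assortment problem by adding convex hull inequalities in rounds and then branching. They prove that finitely many rounds suffice, and they use two in their experiments. We construct unconstrained instances with $n$ products, two online segments and segment-specific prices on which the full family of inequalities gives the exact optimum, yet their algorithm needs $2^{n-4}-1$ rounds to close more than 1% of the initial gap. The bound is tight up to a factor $O(n)$ and holds whichever optimal solutions the solver returns. It uses the tie-breaking rule of their separation routine. With precedence constraints on one online segment, we obtain $\Omega(2^{n/3})$ rounds under every tie-breaking rule. On other instances, even with all inequalities present, branching on arbitrary disjunctions of the stocking variables needs exponentially many leaves to certify any fixed ratio below two. For online consumers who follow the two-stage Luce model, we show that improving on the factor two is NP-hard.

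*Key words:* quick commerce; assortment optimization; multinomial logit model; cutting planes; branch-and-bound

## 1. Introduction

In quick commerce, a local store fills online orders from the shelves that also serve walk-in customers. Each online segment can be shown its own assortment, provided that the store stocks those products. Chen et al. (2024) formulate the resulting problem under multinomial logit (MNL) choice and propose an exact method for it.

Their method rests on two exponentially large families of inequalities. These describe the convex hull of the relation between one stocking decision and the choice probabilities of one segment. The algorithm adds violated inequalities for $K$ rounds and passes the result to a branch-and-bound solver.

On their random instances, the first round closes more than 90% of the gap on average, and many instances are solved at the root node. The proved guarantee is much weaker: the rounds converge finitely (their Corollary 2). We ask how far this guarantee can be improved, and whether branching can make up for what the inequalities miss.

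### 1.1. Contribution

Our results are as follows.

1. We determine the worst-case number of rounds, for two online segments, up to a factor $O(n)$. Counting the inequalities gives the upper bound $n2^{n+1}$. Theorem 1 gives the lower bound $2^{n-4}-1$ for the algorithm as published, without assortment constraints. Before that round, almost all of the initial gap remains, and it is an $\Omega(1/n)$ fraction of the optimal revenue.

2. We show that changing the tie-breaking rule does not give a polynomial bound. Theorem 2 obtains $\Omega(2^{n/3})$ rounds under every such rule, using precedence constraints on one online segment.

3. With an unconstrained store, the initial relaxation is within a factor two of the optimum. Theorem 3 shows that this factor can survive all single-segment convex hull inequalities and exponentially many branches on the stocking variables. Theorem 4 shows that, under the two-stage Luce model, no polynomial-time algorithm attains a better constant unless P = NP.

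### 1.2. Literature Review

The closest work is Chen et al. (2024). Besides finite convergence, they prove NP-hardness of exact optimization. We know of no earlier lower bound on the rounds or nodes required by their method. A separate line of work studies approximation algorithms when the offline segment is replaced by a cardinality constraint (El Housni and Topaloglu 2023, Udwani 2021, El Housni and Hennebelle 2026).

The rounds are an instance of the method of Kelley (1960). The standard exponential example for that method (Nesterov 2004, Section 3.3) uses a nonpolyhedral function and an unfavorable choice among the optimal solutions of each relaxation. Zhang and Sandholm (2024) give exponential bounds for the related double oracle algorithm. On the positive side, Chandrasekaran et al. (2016) design a polynomial cutting-plane method for perfect matchings. In our setting the inequalities and the separation routine are prescribed, and the bounds hold for every choice of optimal solutions.

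Our constructions use several known ideas. The cuts that we induce act like the canonical cuts of Balas and Jeroslow (1972), and their analysis resembles that of superincreasing knapsacks (Laurent and Sassano 1992). The doubling recursion is in the spirit of Klee and Minty (1972). Lower bounds for branching begin with Jeroslow (1974). For general disjunctions we use, as do Dey et al. (2023), the fact that a leaf contains the averages of its integer points; see also Dadush and Tiwari (2020).

### 1.3. Organization

Section 2 recalls the model and the algorithm. Section 3 treats the number of rounds, Section 4 treats the factor two, and Section 5 concludes. All proofs are in the appendix.

## 2. Model

### 2.1. Formulation

Let $N$ be a set of $n$ products. Segment $0$ is offline and segments $1,\dots,m$ are online. Segment $i$ has arrival probability $\alpha_i$, no-purchase weight $u_{i0}>0$, product weights $u_{ij}\ge0$ and prices $r_{ij}\ge0$. Write $U_i(S)=u_{i0}+\sum_{j\in S}u_{ij}$. The problem is

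$$
v^*=\max\Big\{\sum_{i=0}^m\alpha_i\frac{\sum_{j\in S_i}r_{ij}u_{ij}}{U_i(S_i)}\ \Big|\ S_0\subseteq N,\ \ S_i\subseteq S_0\text{ and }S_i\in\mathcal F_i\text{ for }i\ge1\Big\}.\tag{QAP}
$$

Throughout, the store assortment $S_0$ is unconstrained and each family $\mathcal F_i$ contains the empty set. An instance is *unconstrained* if every $\mathcal F_i$ consists of all subsets of $N$. We rescale the $\alpha_i$ by a common factor when convenient.

### 2.2. Preliminaries

The continuous relaxation of the formulation CH of Chen et al. has stocking variables $x\in[0,1]^n$ and choice variables $(y_{i0},y_i)$. It maximizes $\sum_i\alpha_iF_i$, where $F_i=\sum_jr_{ij}u_{ij}y_{ij}$. Every segment satisfies

$$
u_{i0}y_{i0}+\sum_ju_{ij}y_{ij}=1,\qquad 0\le y_{ij}\le y_{i0},\qquad \Big(u_{i0}+\sum_ju_{ij}x_j\Big)y_{i0}\ge1,\tag{1}
$$

and each online segment satisfies $y_i\in y_{i0}\cdot\operatorname{conv}(\mathcal F_i)$. After clearing denominators, the convex hull inequalities for $j\in N$ and $S\subseteq N\setminus j$ read

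$$
x_j\le U_0(S\cup j)\,y_{0j}+\sum_{t\in N\setminus(S\cup j)}u_{0t}y_{0t},\tag{Under}
$$

$$
x_j\ge U_i(S\cup j)\,y_{ij}-\sum_{t\in S}u_{it}(y_{i0}-y_{it})\qquad(i=0,\dots,m).\tag{Over}
$$

The base formulation CH-0 keeps only $S=\emptyset$ and $S=N\setminus j$. A *round* (their Algorithm 2) takes an optimal solution of the current relaxation. For each segment and product, the separation routine (their Algorithm 1) tests the applicable inequalities with

$$
S=\{t\ne j: y_{0t}\ge y_{0j}\}\ \text{ in (Under)},\qquad S=\{t\ne j:y_{it}\ge y_{i0}-y_{ij}\}\ \text{ in (Over)},\tag{2}
$$

and the violated ones are added. These sets maximize the violation. Let CH-$K$ be the formulation after $K$ rounds and $v_K$ the value of its relaxation. Let $v_\infty$ be the value with all inequalities present.

Our lower bounds are measured against two elementary upper bounds.

**Proposition 1.** *We have $v_K=v_\infty$ for $K\ge(m+2)n2^{n-1}$. Moreover, $v_0\le2v^*$.*

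## 3. The number of cutting-plane rounds

An inequality (Over) can be satisfied by lowering $y_{it}$ for any product $t\in S$ of positive weight. Rule (2) puts into $S$ the products that have not yet been lowered much. Each new cut therefore asks the relaxation to lower one of the remaining products. When the costs of doing so grow geometrically, the relaxation counts in binary. We first isolate this behavior in a small linear program and then embed it in (QAP).

### 3.1. Counters

Let $B$ be a set of $k$ elements with costs $\gamma_t>0$, and let $E$ be a set of ordered pairs of elements. For a number $R>0$ and sets $Z_0,Z_1,\dots\subseteq B$, consider

$$
\min\Big\{\gamma^\top\pi\ \Big|\ \pi\ge0,\ \ \pi_t\ge\pi_{t'}\text{ for }(t,t')\in E,\ \ \sum_{t\in Z_l}(\pi_t-1)\ge R\text{ for }l<\kappa\Big\}.\tag{$\mathrm C_\kappa$}
$$

We call $(B,\gamma,E)$ a *counter of length $T$* if, for $R=k$, there are sets $Z_0,\dots,Z_T$ such that:

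- $Z_0=B$, and $Z_l$ is empty exactly when $l=T$;
- for $1\le\kappa\le T$, the program $(\mathrm C_\kappa)$ has a unique optimal solution $\pi^\kappa$, whose entries are at most $2k$;
- for $1\le\kappa\le T$, we have $Z_\kappa=\{t:\pi^\kappa_t\le1\}$.

**Example 1.** Take $k=3$, $\gamma=(2,4,8)$ and $E=\emptyset$. The successive optimal solutions are

$$(6,0,0),\ (1,5,0),\ (5,5,0),\ (1,1,4),\ (4,1,4),\ (1,4,4),\ (4,4,4).$$

The entries larger than one mark the binary digits of $1,\dots,7$. □

**Lemma 1.** *For every $k\ge1$, the costs $\gamma_t=2^t$ on $B=\{1,\dots,k\}$, with $E=\emptyset$, form a counter of length $2^k-1$.*

Entries equal to one will become ties in (2). Precedence constraints let us avoid them.

**Lemma 2.** *For every $h\ge1$, there is a counter with $3h$ elements, integer costs of $O(h)$ bits and length $3(2^h-1)$ in which every entry of every $\pi^\kappa$ is either $0$ or at least $3$.*

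### 3.2. Embedding a counter

Fix a counter with $k\ge1$ elements and an integer $W\ge40$. The products are $B\cup\{a,b,e,f\}$, and we write $D=B\cup\{a\}$. Put $g_a=1/(2W)$, and let $(g_t)_{t\in B}$ be the multiple of $\gamma$ whose entries sum to $g_a/(2kW)$. Define

$$
A=\sum_{t\in D}g_t,\qquad G=10k,\qquad \Delta=\frac AG,\qquad \rho=\frac1W-\Delta,\qquad c=\frac W{2W+1}.
$$

There are three equally likely segments, and we scale each $\alpha_i$ to $1$. Weights and prices that are not listed below are zero.

| Segment | No-purchase weight | Product | Weight | Price |
|---|---|---|---|---|
| 0 | $1-1/W$ | $b$ | $1/W$ | $W$ |
| | | $e$, $f$ | $W$ | $0$ |
| 1 | $1$ | $t\in B$ | $1/k$ | $A+kg_t$ |
| | | $a$ | $1$ | $A+g_a$ |
| | | $f$ | $G-1$ | $A+G/(W(G-1))$ |
| 2 | $1$ | $e$ | $W$ | $c(1+1/W)$ |
| | | $f$ | $W$ | $(c-\rho)(1+1/W)$ |

For each $(t,t')\in E$, segment 1 may be offered $t$ only together with $t'$. There are no other constraints.

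Segments 0 and 2 keep $x_f$ fractional. This is necessary because CH-0 already implies all inequalities for $f$ when $x_f$ is integral. The inequalities (Over) for product $f$ in segment 1 then run the counter.

**Proposition 2.** *For a counter of length $T$, this instance has $v^*=v_\infty=1+A$ and $v_0\le v^*+\Delta(1/2+4/W)$. In every run of the algorithm,*

$$v_K\ge v^*+\frac\Delta2\Big(1-\frac1W\Big)\qquad\text{for all }K<T.$$

### 3.3. Lower bounds

Combining Proposition 2 with Lemma 1 gives our main result.

**Theorem 1.** *Let $n\ge5$ and $0<\varepsilon\le1/5$. There is an unconstrained instance with $n$ products, two online segments and rational data of $O(n+\log(1/\varepsilon))$ bits each, such that $v_\infty=v^*$ and every run of the algorithm with rule (2) satisfies*

$$
v_K-v^*\ge(1-\varepsilon)(v_0-v^*)\qquad\text{and}\qquad v_K\ge\Big(1+\frac{\varepsilon}{500n}\Big)v^*\tag{3}
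$$

*for all $K<2^{n-4}-1$.*

The second inequality also rules out fast approximate convergence. The number of rounds needed to come within a factor $1+\delta$ of $v_\infty$ is not bounded by any polynomial in the input size and $1/\delta$.

Theorem 1 uses the fact that (2) puts tied products into $S$. The next result does not.

**Theorem 2.** *Let $n=3h+4$ with $h\ge1$, and let $0<\varepsilon\le1/5$. There is an instance as in Theorem 1, except that one online segment has precedence constraints, for which (3) holds for all $K<3(2^h-1)$ however ties in (2) are broken. The same holds if the routine instead selects the inequality (Over) that gives the smallest upper bound on $y_{ij}$.*

**Remark 1.** The value $v_\infty$ has a compact description. The family (Over) for a pair $(i,j)$ is equivalent to
$$x_j\ge(u_{i0}+u_{ij})y_{ij}+\sum_{t\ne j}u_{it}(y_{it}+y_{ij}-y_{i0})^+,$$
and (Under) has a similar form with terms $\min\{y_{0j},y_{0t}\}$. One auxiliary variable per term gives a formulation of size $O(mn^2)$, much as in Cao et al. (2023). The exponential behavior comes from generating the inequalities without these variables.

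## 4. The factor two

### 4.1. Branching

Section 3 concerns instances on which the complete family of inequalities is exact. We now give the method the complete family for free and ask how much branching may remain.

A *convex cover* is a finite family of convex subsets of $[0,1]^n$ whose union contains $\{0,1\}^n$. Its *bound* is the supremum of the objective over points of the relaxation of CH whose $x$ lies in some member. The leaves of any tree that branches on variables $x_j$, or on linear disjunctions in $x$, form a convex cover.

**Theorem 3.** *Let $q\ge5$ be an integer and let $k$ be a positive multiple of $q$. There is an unconstrained instance with $k+1$ products and one online segment on which every convex cover with at most $\exp(k/(3q^4))/(k+1)$ members has bound at least $(2-4/q)v^*$. This remains true if, for each $i$, the vector $(x,y_{i0},y_i)$ is required to lie in the convex hull of the integer solutions for segment $i$.*

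The last sentence covers the all-product hulls, whose separation problem Chen et al. prove NP-hard. The theorem does not cover inequalities that combine the choice variables of different segments, or branching on those variables.

### 4.2. Two-stage Luce model

In the second model studied by Chen et al., each online family $\mathcal F_i$ consists of the antichains of a partial order on the products. The optimal assortment for one such segment can be found in polynomial time (Flores et al. 2017). Here the factor two is a limit for every method.

**Theorem 4.** *With an unconstrained store and two-stage Luce online segments, (QAP) has a polynomial-time $1/2$-approximation. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $1/2+\varepsilon$ when the number of segments is part of the input and prices may depend on the segment.*

## 5. Conclusion

The finite convergence guarantee for the convex hull method cannot be improved much beyond counting its inequalities. Nor can polynomially many branches on the stocking variables improve its worst-case ratio of two. An explanation of its strong practical performance must therefore use properties of the data.

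Two questions remain open. We do not know whether exponentially many rounds can be forced with neither ties nor assortment constraints. We also do not know whether the number of rounds is polynomial under small random perturbations of the prices.

## Appendix. Proofs

### A.1. Proof of Proposition 1

If $v_K>v_\infty$, the current solution violates some inequality, so the round adds a new one. There are at most $(m+2)n2^{n-1}$ inequalities.

In CH-0, each $(y_{i0},y_i)$ is a convex combination of the choice vectors of feasible assortments (Chen et al., Theorem 2). Hence $F_i\le R_i^*$, where $R_i^*$ is the optimal revenue of segment $i$ alone. Stocking an optimal offline assortment earns at least $\alpha_0R_0^*$. Stocking all products earns at least $\sum_{i\ge1}\alpha_iR_i^*$. The better of these two solutions earns at least $v_0/2$. □

### A.2. Proof of Lemma 1

For $0\le l<2^k$, let $l_t$ be the binary digit of $l$ with value $2^{t-1}$, and put $Z_l=\{t:l_t=0\}$. Fix $1\le\kappa<2^k$, and let $h$ be the position of its highest nonzero digit. Put $R'=R+k-h$ and

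$$
\pi_t=1+R'\kappa_t\quad(t\le h),\qquad \pi_t=0\quad(t>h).
$$

For $R=k$, the entries are at most $2k$ and $\{t:\pi_t\le1\}=Z_\kappa$. For $l<\kappa$,

$$
\sum_{t\in Z_l}(\pi_t-1)=R'\cdot|\{t:\kappa_t=1,\ l_t=0\}|-(k-h).
$$

The set on the right is nonempty, so $\pi$ is feasible. The constraint is tight when this set has one element.

For each $t\le h$, we choose a tight constraint $l(t)<\kappa$ whose lowest zero digit is $t$.

- If $\kappa_t=1$, let $l(t)$ agree with $\kappa$ above $t$, with a zero at $t$ and ones below.
- If $\kappa_t=0$, let the zero digits of $l(t)$ be $t$ and $h,\dots,k$.

Define $\lambda_t=2^t-\sum\{\lambda_s:s<t,\ t\in Z_{l(s)}\}$ for $t=1,\dots,h$. By induction, $0<\lambda_t\le2^t$. The vector $\sum_t\lambda_t\mathbf 1_{Z_{l(t)}}$ equals $\gamma$ in positions up to $h$ and is strictly smaller in the others. Thus $\lambda$ is a dual solution complementary to $\pi$.

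By complementary slackness, every optimal solution vanishes above $h$ and makes the $h$ chosen constraints tight. These equations are triangular, so $\pi$ is the only optimal solution. □

### A.3. Proof of Lemma 2

We prove by induction on $h\ge0$ a statement for all $R\ge3h$: the optimal solutions are unique, the sets $Z_l$ do not depend on $R$, and every nonzero entry lies in $[3,R+3h]$. For $h=0$, take $B=\emptyset$ and $T=0$.

Let $(B',\gamma',E')$ be the construction for $h-1$, with sets $Z'_0,\dots,Z'_{T'}$, and put $C=1+\sum_{t\in B'}\gamma'_t$. Add elements $\nu,\mu,\beta$ with costs $2C,4C,8C$, and add the constraints

$$\pi_\mu\ge\pi_\nu,\qquad\pi_\mu\ge\pi_\beta,\qquad\pi_t\ge\pi_\nu\quad(t\in B').$$

Adding $\theta>0$ to all coordinates in $B'$ costs less than $C\theta$ and preserves the precedence constraints. It also raises the left side of every cut that meets $B'$ by at least $\theta$. The sequence of programs has four stages.

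*Stage 1.* The cuts are $Z'_l\cup\{\nu,\mu,\beta\}$ for $l<\kappa$, where $1\le\kappa\le T'$. Each meets $B'$. If $\theta=\pi_\nu+\pi_\mu+\pi_\beta>0$, then setting these three entries to zero and adding $\theta$ on $B'$ is feasible and cheaper. So they vanish, and what remains is the program for $B'$ with requirement $R+3$. The next set is $Z'_\kappa\cup\{\nu,\mu,\beta\}$.

*Stage 2.* The latest cut is $\{\nu,\mu,\beta\}$, which says $\pi_\nu+\pi_\mu+\pi_\beta\ge R+3$. The cost is at least
$$(3C-1)\pi_\nu+4C\pi_\mu+8C\pi_\beta,$$
with equality exactly when $\pi_t=\pi_\nu$ on $B'$. Since $\pi_\mu\ge\pi_\nu$, the unique minimizer has $\pi_\beta=0$ and all other entries equal to $(R+3)/2$. It satisfies the earlier cuts because its entries on $B'$ exceed one. The next set is $\{\beta\}$.

*Stage 3.* The cut $\{\beta\}$ forces $\pi_\mu\ge\pi_\beta\ge R+1$. Every earlier cut now has left side at least $2R-1-|B'|\ge R$ and is redundant. The later cuts are $Z'_l\cup\{\nu\}$ for $l<\kappa$, where $0\le\kappa\le T'$.

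The exchange of Stage 1, with $\theta=\pi_\nu$, gives $\pi_\nu=0$. Hence $\pi_\mu=\pi_\beta=R+1$. On $B'$, the solution is zero if $\kappa=0$, and otherwise solves the program for $B'$ with requirement $R+1$. The next set is $Z'_\kappa\cup\{\nu\}$.

*Stage 4.* The cuts $\{\nu\}$ and $\{\beta\}$ force every entry to be at least $R+1$. The constant vector $R+1$ is feasible, so it is the unique optimum, and the next set is empty.

All nonzero entries lie in $[3,R+3h]$. The length is $T=2T'+3$, which gives $3(2^h-1)$. The number $C$ grows by a factor $15$ at each step, so the costs have $O(h)$ bits. □

### A.4. Proof of Proposition 2

Note that $A\le1/W$, so $g_a<\rho<c$. Also, $g_t\le\rho u_{1t}$ for all $t\in D$.

Write $w=y_{1f}$ and $d_t=y_{10}-y_{1t}$ for $t\in D$. The normalization in (1) gives

$$
F_1=A+\frac{Gw}W-\sum_{t\in D}g_td_t=A+\rho Gw+\sum_{t\in D}g_t(w-d_t).\tag{4}
$$

Precedence constraints are totally unimodular, so they enter the formulation as $d_t\ge d_{t'}$ for $(t,t')\in E$. The inequalities (Over) for segment 1 and product $f$ are

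$$
Gw+\sum_{t\in S\cap D}u_{1t}(w-d_t)\le x_f.\tag{5}
$$

*Step 1: upper bounds.* Consider a point of the relaxation of CH-0, and put $\ell=W(y_{0e}+y_{0f})$. By (1), $F_0=y_{0b}\le1-\ell$. Applying (Under) to $e$ and $f$ with $S=N\setminus j$, and to $f$ with $S=\emptyset$, gives

$$
\ell\ge c(x_e+x_f),\qquad x_f\le\ell+y_{0f}+y_{0b}/W\le\ell+2/W.
$$

Applying (Over) with $S=\emptyset$ gives

$$
F_1\le A+x_f/W,\qquad F_2\le cx_e+(c-\rho)x_f.
$$

In addition, $F_2\le r_{2e}\le1/2+1/W$. Hence $F=F_0+F_1+F_2$ satisfies

$$
F\le1+A+\Delta x_f\qquad\text{and}\qquad F\le1+A+\Big(\frac12+\frac4W-x_f\Big).\tag{6}
$$

Stocking $D\cup\{b\}$ and offering $D$ to segment 1 earns $1+A$. By (6), every optimal solution of every CH-$K$ therefore has $x_f\le1/2+4/W\le3/5$, and $v_0\le1+A+\Delta(1/2+4/W)$.

If all inequalities (5) are present, then (4) gives
$$F_1\le A+\rho\Big(Gw+\sum_{t\in D}u_{1t}(w-d_t)^+\Big)\le A+\rho x_f.$$
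In that case $F\le1+A$. Thus $v^*=v_\infty=1+A$.

*Step 2: the program of segment 1.* Fix $K<T$. Assume inductively that the inequalities (5) in CH-$K$ are those with

$$S\cap D\in\{\emptyset,\ Z_0\cup\{a\},\ \dots,\ Z_K\cup\{a\}\}.\tag{7}$$

This holds for $K=0$. For $0<\xi\le3/5$, let $P(\xi)$ maximize (4) over $w\ge0$ and $d\ge0$, subject to the precedence constraints and to these inequalities with $x_f=\xi$. We claim that its unique optimum is

$$w=\xi/G,\qquad d_a=0,\qquad d_t=w\pi_t^{K+1}\quad(t\in B).\tag{8}$$

Suppose $Gw<\xi$. Increase $w$ and every $d_t$ by a small $\theta$, and increase $d_a$ by a further $G\theta$. The left side of every inequality containing $a$ is unchanged, and the objective rises by $G\theta(\rho-g_a)>0$. So $w=\xi/G$ at every optimum.

With $\pi=d/w$, the remaining inequalities become
$$\sum_{t\in Z_l}(\pi_t-1)+k\pi_a\ge k\qquad(l\le K).$$
If $\pi_a>0$, set it to zero and add $k\pi_a$ to every coordinate in $B$. This is feasible because each $Z_l$ is nonempty, and it is cheaper because $k\sum_{t\in B}g_t<g_a$. So $\pi_a=0$, and what remains is $(\mathrm C_{K+1})$. This proves (8).

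*Step 3: completing (8) to a feasible point.* Take values of $x_b$, $x_e$ and $x_f=\xi$, and of $y_{ij}$ for $i\in\{0,2\}$ and $j\in\{0,b,e,f\}$. Suppose that they satisfy the constraints of CH-$K$ that involve only these variables. Using (8), set

$$
y_{10}=\frac13\Big(1-(G-1)w+\sum_{t\in D}u_{1t}d_t\Big),\qquad y_{1f}=w,\qquad y_{1b}=y_{1e}=0.
$$

For $t\in D$, set $x_t=1$, $y_{1t}=y_{10}-d_t$, $y_{0t}=y_{00}$ and $y_{2t}=y_{20}$.

The normalization of segment 1 holds by construction. We have $y_{10}\ge(1-\xi)/3\ge2/15$, while $w$ and each $d_t$ are at most $2k\xi/G\le3/25$. So $0\le y_{1j}\le y_{10}$ for all $j$. Since $y_{10}\ge1/G$,
$$\big(3+(G-1)\xi\big)y_{10}\ge1-(G-1)w+(G-1)\xi/G=1,$$
which is the last constraint in (1).

Given (1), the inequalities (Over) hold whenever $x_j=1$ or $y_{ij}=0$, and (Under) holds whenever $y_{0j}=y_{00}$. Products in $D$ have weight zero in segments 0 and 2, so they enter no other constraint there. The inequalities (5) in CH-$K$ hold by Step 2. Hence the completed point is feasible.

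*Step 4: the lower bound on $v_K$.* For segment 0, average the integer solutions that offer $D\cup\{b\}$ and $N$. For segment 2, average those that stock and offer $N\setminus e$ and $N\setminus f$. Both averages have $x_b=1$ and $x_e=x_f=1/2$, and they satisfy all valid convex constraints of their segments. They give $F_0=1-c$ and $F_2=c-\rho/2$.

Complete this point by Step 3. As the entries of $\pi^{K+1}$ are at most $2k$,
$$F_1\ge A+\frac1{2W}-\frac{g_a}{2GW}\ge A+\frac1{2W}-\frac{\Delta}{2W}.$$
Adding the three terms gives $v_K\ge1+A+\frac\Delta2(1-1/W)$.

*Step 5: the next cut.* Take any optimal solution of the relaxation of CH-$K$. By Step 4 and (6), $\xi=x_f$ lies in $(0,3/5]$. Its vector $(w,d)$ is feasible for $P(\xi)$. It must equal (8), since otherwise Step 3 would give a better solution with the same $F_0$ and $F_2$.

Rule (2) therefore selects
$$S\cap D=\{t\in D:d_t\le w\}=Z_{K+1}\cup\{a\}.$$
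This inequality is violated by at least $w>0$, so it is added. Hence (7) holds for $K+1$, which completes the induction. □

### A.5. Proofs of Theorems 1 and 2

Take $k=n-4$ and $W=\lceil9/\varepsilon\rceil$, and apply Proposition 2 to the counter of Lemma 1 or Lemma 2. For $K<T$,

$$\frac{v_K-v^*}{v_0-v^*}\ge\frac{1-1/W}{1+8/W}\ge1-\varepsilon.$$

Since $\Delta\ge1/(20kW)$, $v^*\le1+1/W$ and $45\le W\le10/\varepsilon$, we also have
$$\frac{v_K-v^*}{v^*}\ge\frac1{50kW}\ge\frac{\varepsilon}{500n}.$$
The data have the stated size. The counter of Lemma 1 has $E=\emptyset$, so its instance is unconstrained. This proves Theorem 1.

For Theorem 2, note that the separation routine enters the proof of Proposition 2 only in Step 5. With the counter of Lemma 2, each $d_t$ in that step is either zero or at least $3w$. So there are no ties among the products in $D$.

Finally, suppose that $S$ minimizes the upper bound $(x_f+\sum_{t\in S\cap D}u_{1t}d_t)/U_1(S\cup f)$ on $w$. The minimum $\theta$ satisfies $0<\theta<w$. A minimizing set contains every $t\in D$ with $d_t<\theta$ and none with $d_t>\theta$. So again $S\cap D=Z_{K+1}\cup\{a\}$. □

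### A.6. Proof of Theorem 3

Put $p=1/q$, $s=k/q$ and $d=k/q^2$. There are $k$ ordinary products and one product $b$. Scale $\alpha_0=\alpha_1=1$.

- Offline, the no-purchase option and $b$ each have weight $d/2$, and $b$ has price $2$. Ordinary products have weight $1$ and price $0$.
- Online, the no-purchase weight is $d$, and $b$ has weight $0$. Ordinary products have weight $1$ and price $1$.

Stocking $b$ and $j$ ordinary products earns at best $d/(d+j)+j/(d+j)=1$, and omitting $b$ earns less. So $v^*=1$.

Consider a cover with $L\le\exp(k/(3q^4))/(k+1)$ members. Some member contains the incidence vectors of a family $\mathcal A$ of at least $\binom ks/L$ assortments, each consisting of $b$ and $s$ ordinary products. By convexity, it contains their average $x$.

Let $H$ be binary entropy and $\mathrm{KL}$ binary relative entropy, both in nats. Sums below range over ordinary products. Subadditivity of entropy and $\sum_jx_j=kp$ give

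$$
kH(p)-\ln\big((k+1)L\big)\le\ln|\mathcal A|\le\sum_jH(x_j)=kH(p)-\sum_j\mathrm{KL}(x_j\|p).
$$

Thus $\sum_j\mathrm{KL}(x_j\|p)\le k/(3q^4)$. For $x_j\ge2p$, we have $\mathrm{KL}(x_j\|p)\ge(2\ln2-1)p\ge p/3$. Hence at most $k/q^3=d/q$ ordinary products have $x_j\ge2p$.

For the online segment, average the integer solutions given by $\mathcal A$. This yields $F_1=s/(d+s)\ge1-1/q$.

For the offline segment, average the integer solutions for the assortments $\{j\in N:x_j>\tau\}$, with $\tau$ uniform on $[0,1]$. Their average incidence vector is also $x$. For $2p\le\tau<1$, the assortment contains $b$ and at most $d/q$ ordinary products. Therefore
$$F_0\ge\Big(1-\frac2q\Big)\frac{q}{q+1}\ge1-\frac3q.$$

For each segment, the resulting point lies in the convex hull of that segment's integer solutions. It therefore satisfies all constraints of CH, and its value is at least $2-4/q$. □

### A.7. Proof of Theorem 4

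The two solutions in Section A.1 can be computed in polynomial time, which gives the approximation.

For hardness, we use Label Cover (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). An instance consists of a simple biregular bipartite graph with sides $P$ and $Q$, finite label sets $\Sigma_P$ and $\Sigma_Q$, and a map $\phi_{pq}:\Sigma_P\to\Sigma_Q$ for each edge. A labeling satisfies $pq$ if this map sends the label of $p$ to the label of $q$. For every fixed $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can.

Fix a small rational $\eta>0$ and take $\delta=\eta^4$. Let $h$ be the degree of the vertices in $Q$, and order both label sets arbitrarily. The ordinary products are the pairs $(p,\sigma)\in P\times\Sigma_P$. The offline segment, with $\alpha_0=1$ and the extra product $b$, is that of Section A.6 with $d=|P|/\eta$.

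Each $q\in Q$ is an online segment with $\alpha_q=1/|Q|$ and no-purchase weight $h$. Products $(p,\sigma)$ with $p$ adjacent to $q$ have weight $1$ and price $2$. Among them, put $(p,\sigma)\prec_q(p',\sigma')$ if either of the following holds:

- $\phi_{pq}(\sigma)<\phi_{p'q}(\sigma')$;
- these images are equal, $p=p'$ and $\sigma<\sigma'$.

All other products have weight zero and are incomparable to every product. This is a partial order. The products of positive weight in an antichain have a common image and distinct first coordinates. If there are $j$ of them, then $j\le h$ and the revenue is $2j/(h+j)\le\min\{1,2j/h\}$.

If all edges can be satisfied, stock $b$ and the pair given by the label of each $p$. Every online segment earns $1$, and the offline segment earns $1/(1+\eta)$. So $v^*\ge2-\eta$.

Now suppose that at most an $\eta^4$ fraction of the edges can be satisfied, and consider any solution. If it stocks at least $|P|/\eta^2$ ordinary products, the offline revenue is at most $\eta$ and the total is at most $1+\eta$. Otherwise, at most an $\eta$ fraction of the vertices $p$ have more than $\eta^{-3}$ stocked labels.

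Let $j_q$ be the number of products of positive weight offered to $q$, and let $\varphi$ be the average of $j_q/h$. Label each $q$ by the common image of those products. Label each $p$ uniformly at random among its stocked labels, and use an arbitrary label wherever none is available. By biregularity, the expected fraction of satisfied edges is at least $(\varphi-\eta)\eta^3$. Hence $\varphi\le2\eta$, and the total revenue is at most $1+4\eta$.

The ratio $(1+4\eta)/(2-\eta)$ tends to $1/2$ as $\eta\to0$. □
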